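# Broyden's Method Can Diverge on Piecewise Linear Equations Arbitrarily Close to the Identity

Claude

*Autonomous unpublished manuscript*

We show that Broyden's method, with full steps and the classical update, can diverge near a regular solution of a semismooth equation, however weak the nonsmoothness is. In each dimension $n\ge3$ we construct piecewise linear maps that differ from the identity by an arbitrarily small Lipschitz constant, with a number of pieces bounded in terms of $n$ alone. The iterates are well defined and tend to infinity for all starting points in an open cone with vertex at the solution and all initial matrices near the identity. Divergence persists under sufficiently small relative perturbations of the map. It also occurs for a piecewise analytic equation started with the exact Jacobian, and, with the identity as initial matrix, for normal maps of linear complementarity problems of fixed size whose matrices are arbitrarily close to the identity. For $n\ge2$ we further construct open sets of runs that reduce the residual by an arbitrarily small factor at every step and yet are not r-superlinearly convergent.

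*Keywords:* Quasi-Newton methods, Broyden's update, semismooth equations, local convergence, linear complementarity problems.

*2020 Mathematics Subject Classification:* 49J52, 65H10, 65K15, 90C33, 90C53.

## 1. Introduction and preliminaries

This paper concerns the equation
$$f(x)=0, \tag{1}$$
where $f\colon\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous but need not be differentiable at the solution. Complementarity problems and variational inequalities are commonly put in this form. Given $x_0$ and a matrix $B_0$, Broyden's method [4] computes
$$B_ks_k=-f(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+\frac{f(x_{k+1})s_k^T}{\|s_k\|^2}. \tag{2}$$
For smooth maps it converges locally and q-superlinearly to a regular zero [5], and this remains true for generalized equations with a smooth single-valued part [3]. On nonsingular linear systems it terminates within $2n$ steps unless it breaks down [9].

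Newton's method extends to semismooth equations [16], so it is natural to ask the same of (2). The superlinear convergence theorem of Ip and Kyparisis [11] requires strong differentiability at the solution. Other results apply the update only to a smooth part of $f$, as in Chen and Yamamoto [6], Han and Sun [10], and Sun and Han [18]. Potra, Qi and Sun [15] proved superlinear convergence results for the secant method on semismooth equations in one variable. Adly and Ngai [1] gave a scalar, non-monotone equation on which (2) is not q-linearly convergent. They then proved convergence of a method whose steps are truncated according to the local behaviour of the generalized derivative.

These results leave a basic question unanswered. Does the unmodified method converge at all, at whatever rate, near a strongly regular solution at which the jumps of the derivative are small? One might at least expect convergence for almost all initial data.

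We show that the answer is negative. Write $t_+=\max\{t,0\}$, and call
$$g(x)=\sum_{i=1}^N b_i\,(c_i\cdot x)_+,\qquad b_i,c_i\in\mathbb R^n,$$
a *ridge sum* with $N$ terms and *weight* $\sum_i\|b_i\|\|c_i\|$. Let $\mathcal P(n,N,\eta)$ be the set of maps $f(x)=x+g(x)$ in which $g$ has at most $N$ terms and weight at most $\eta$. For $\eta<1$, such a map is strongly monotone and strongly semismooth, and its only zero is $0$. All its generalized Jacobians lie within $\eta$ of $I$. The semismooth Newton method solves (1) in one step, and the iteration with $B_k\equiv I$ converges globally with factor $\eta$.

Our main result, Theorem 4.3, gives for each $n\ge3$ a number $N$ with the following property. For all $\eta\in(0,1)$ and $\rho>0$, there is $f\in\mathcal P(n,N,\eta)$ for which (2) is well defined and
$$\Gamma^{-1}\rho^k\|x_0\|\le\|x_k\|\le \Gamma\rho^k\|x_0\|\qquad(k\ge0), \tag{3}$$
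with a constant $\Gamma$, for all $x_0$ in an open cone and all $B_0$ near $I$. Taking $\rho>1$ gives divergence from points arbitrarily close to the solution. To our knowledge, no such example was known. Theorem 3.3 shows, for $n\ge2$, that superlinear convergence can also fail on an open set of runs along which every step greatly reduces the residual and every matrix is close to $I$.

Prescribing a self-similar orbit and then interpolating the function is the method of the BFGS counterexamples of Dai [8] and Mascarenhas [14]. Y. Chen [7] recently used an attracting orbit in normalized coordinates to obtain slow linear convergence of nonsmooth BFGS on open sets. We make our orbits attracting by treating the Jacobians of $f$ as feedback gains, in the spirit of periodic output feedback in control theory [2]. Divergence comes from two further mechanisms. Two linear pieces, arbitrarily close to each other, can make $B_k$ arbitrarily large. A large $B_k$ can then produce an arbitrarily long jump that the following steps do not undo.

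Throughout, vector norms are Euclidean and matrix norms are operator norms. The *direction* of $x\ne0$ is $x/\|x\|$. Two vectors are *parallel* if they are linearly dependent. Open cones are nonempty and do not contain $0$. The method is *well defined* if all $B_k$ are invertible and all $s_k\neq0$. Convergence to $0$ is *r-superlinear* if $\|x_k\|^{1/k}\to0$.

## 2. Prescribing the Broyden iterates

In this section and the next, $n\ge2$. Iterates of (2) satisfy the familiar product formula (see [12])
$$B_k=B_{k+1}\Big(I+\frac{s_{k+1}s_k^T}{\|s_k\|^2}\Big). \tag{4}$$
Conversely, points with nonzero differences $s_k$ and invertible matrices satisfying (4) are Broyden iterates of every map that takes the *value* $\varphi_k=-B_ks_k$ at $x_k$. We shall choose the iterates first and the map afterwards.

Since $B_k$ depends on $f(x_k)$, it is convenient to record what is known just before this evaluation. Put $H_k=B_k^{-1}$, $Q_0=H_0$, $\lambda_0=0$, and
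$$\lambda_{k+1}=H_k^Ts_k/\|s_k\|^2,\qquad Q_{k+1}=H_k-x_{k+1}\lambda_{k+1}^T .$$
Then (4) reads $H_k=Q_k+x_{k+1}\lambda_k^T$.

A *state* is a triple $(x,Q,\lambda)$ with $x\ne0$ and $Q+x\lambda^T$ invertible. A value $\varphi$ at $x$ leads to the state $(y,Q^+,\lambda^+)$ given by
$$y=\frac{x-Q\varphi}{1+\lambda\cdot\varphi},\quad H=Q+y\lambda^T,\quad s=y-x,\quad \lambda^+=\frac{H^Ts}{\|s\|^2},\quad Q^+=H-y(\lambda^+)^T. \tag{5}$$
This *step* is defined, and smooth in all arguments, when $\varphi$, $1+\lambda\cdot\varphi$ and $y$ are nonzero. Its *ratio* is $\|y\|/\|x\|$. Every $y\notin\{0,x\}$ with $H$ invertible is obtained from the value $\varphi=-H^{-1}s$, for which $1+\lambda\cdot\varphi=\det(Q+x\lambda^T)/\det H$.

Steps commute with the scaling $(x,Q,\lambda,\varphi)\mapsto(tx,Q,\lambda/t,t\varphi)$, $t>0$. We therefore rescale sequences of steps freely when joining them. The *normalized* states $(x/\|x\|,Q,\|x\|\lambda)$ form a manifold of dimension $n_*=n^2+2n-1$.

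The first lemma provides the interpolation.

**Lemma 2.1.** *Let $u$ be a unit vector and $Z$ a finite set of vectors not parallel to $u$. There are a constant $\Gamma$ and open cones around $u$ and around the members of $\pm Z$ with the following property. For every matrix $D$, some even ridge sum with $3n$ terms and weight at most $\Gamma\|D\|$ equals $Dx$ on the cone around $u$ and vanishes on the other cones.*

**Proof.** Choose $c^0\perp u$ with $c^0\cdot v\ne0$ for all $v\in Z$. For $c$ near $c^0$ with $c\cdot u>0$, put $c'=c^0-2(c\cdot u)u$. The function
$$(c\cdot x)_++(c'\cdot x)_+-((c+c')\cdot x)_+$$
is even and equals $c\cdot x$ near $u$. It vanishes near $\pm Z$, where the three linear forms have the same sign. Take $n$ linearly independent vectors $c$ and combine these functions with vector coefficients. □

Put $r=2n^2+2$. Unit vectors $u_1,\dots,u_r$ form a *chain* if every $n\times n$ matrix equals $\sum_{k=1}^{r-1}t_ku_{k+1}u_k^T$ for some $t_1,\dots,t_{r-1}>0$.

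**Lemma 2.2.** *For any nonempty open subsets $U_1,\dots,U_r$ of the unit sphere, there is a chain with $u_k\in U_k\cup(-U_k)$.*

**Proof.** A nonzero linear form on matrices is nonzero at $u'u^T$ for an open dense set of pairs $(u,u')$. Hence we can choose $u_k\in U_k$ so that the matrices $u_{2i}u_{2i-1}^T$, $1\le i\le n^2$, form a basis in which $u_ru_{r-1}^T$ has no zero coordinate. Add a large multiple of $u_ru_{r-1}^T$ to $\sum_{i\le n^2}u_{2i+1}u_{2i}^T$ and expand the result in this basis. This gives a relation $\sum t_ku_{k+1}u_k^T=0$ with all $t_k\ne0$. By changing the signs of $u_2,u_3,\dots$ in turn, we make all $t_k$ positive. Adding a large multiple of this relation to any representation of a matrix makes all its coefficients positive. □

A *target* is a triple $(u',y',H')$ with $\|u'\|=1$, $y'\neq u'$ and $H'$ invertible. A sequence of steps *reaches* it if the final normalized state $(u,Q,\lambda)$ satisfies $u=u'$ and $Q+y'\lambda^T=H'$. For $y'=0$ this prescribes $Q$. For $y'\ne0$ it means that the sequence can be continued by the step from $u'$ to $y'$ with Broyden matrix $(H')^{-1}$.

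**Lemma 2.3.** *Let $u_1,\dots,u_r$ be a chain, $(\bar u,\bar Q,\bar\lambda)$ a normalized state, $(\bar u',\bar y',\bar Q)$ a target, and $\varepsilon>0$. For every sufficiently small $c>0$, this state and this target have neighborhoods such that from each state in the first, each target in the second is reached in $r+1$ steps. Moreover:*

(i) *$x_k$ has direction $u_k$ for $1\le k\le r$;*

(ii) *the ratios are $ct_0,\dots,ct_r$, where $t_0=t_r=1$ and the $t_k$ are positive, continuous in the state and target, and bounded independently of $c$;*

(iii) *$\|B_k-\bar Q^{-1}\|\le\varepsilon$ and $\|\varphi_k-\bar Q^{-1}x_k\|\le\varepsilon\|x_k\|$ for $0\le k\le r$.*

*If $y'=0$, the final normalized state does not depend on the initial state.*

**Proof.** Write $x_{k+1}=c\|x_k\|y_k$ for $0\le k\le r$, at first with arbitrary nonzero $y_k$. Put $u_k=x_k/\|x_k\|$, $\hat\lambda_k=\|x_k\|\lambda_k$ and $\hat\varphi_k=\varphi_k/\|x_k\|$. Then $u_{k+1}=y_k/\|y_k\|$, and
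$$H_k=Q_k+cy_k\hat\lambda_k^T,\qquad \hat\varphi_k=H_k^{-1}(u_k-cy_k),$$
$$\hat\lambda_{k+1}=c\|y_k\|\frac{H_k^T(cy_k-u_k)}{\|cy_k-u_k\|^2},\qquad Q_{k+1}=H_k-u_{k+1}\hat\lambda_{k+1}^T .$$
These formulas are smooth also at $c=0$. Consequently
$$Q_{r+1}+y'\hat\lambda_{r+1}^T=Q_0+c\Psi,\qquad \hat\varphi_k=Q_0^{-1}u_k+c\Phi_k, \tag{6}$$
where $\Psi$ and $\Phi_k$ are smooth functions of $c$, the initial state, $y_0,\dots,y_r$ and $y'$. At $c=0$,
$$\Psi=y_0\hat\lambda_0^T+\Big(\sum_{k=0}^ry_ku_k^T-\|y_r\|\,y'u_r^T\Big)Q_0. \tag{7}$$

Now take $y_0=u_1$, $y_k=t_ku_{k+1}$ for $1\le k<r$, and $y_r=u'$. At the reference data, (7) is an affine function of $(t_1,\dots,t_{r-1})$ that maps the open positive orthant onto the space of matrices. Choose a zero in this orthant. By the implicit function theorem, the equation $\Psi=(H'-Q_0)/c$ has a nearby solution, continuous in the data, whenever $c$ and the right-hand side are small and the other data are near their reference values. This gives (i)–(iii).

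If $y'=0$, then $Q_{r+1}=H'$ and
$$H_r=\big(I-x_{r+1}s_r^T/\|s_r\|^2\big)^{-1}Q_{r+1}. \tag{8}$$
So $H_r$ and $\hat\lambda_{r+1}$ depend only on $c$, $u_r$, $u'$ and $H'$. □

## 3. Attracting cycles and loss of superlinear convergence

A *segment* is a finite sequence of steps together with matrices $A_k$ such that $A_kx_k=\varphi_k$. Using the function $x\mapsto A_kx$ in step $k$ defines a smooth map of normalized states near the initial one, which we call the *segment map*. The segment is *$\varepsilon$-small* if all its ratios and all the norms $\|A_k-I\|$ and $\|B_k-I\|$ are at most $\varepsilon$. Unless another matrix is specified, we use
$$A_k=I+(\varphi_k-x_k)x_k^T/\|x_k\|^2. \tag{9}$$

The action of $A_k$ on $x_k^\perp$ has no effect on the steps themselves. We use this freedom to remove all first-order dependence on the initial state. A *block* is a list consisting, in this order, of two unit vectors, a chain, a unit vector, a chain, and a unit vector.

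**Proposition 3.1.** *Let a normalized state $(u,I,\lambda)$, a list of $n_*$ blocks and $\varepsilon>0$ be given. There is an $\varepsilon$-small segment from this state to a state with $Q=I$ whose segment map has derivative zero at the initial state. The directions of its points after $u$ can be taken arbitrarily close to the successive vectors of the blocks.*

**Proof.** Let $\xi\ne0$ be a tangent vector at a normalized state with $Q=I$. It suffices to construct, along one block, an $\varepsilon$-small segment that ends with $Q=I$ and whose derivative annihilates $\xi$. Indeed, apply this to a nonzero vector in the range of the derivative obtained so far, or to any nonzero vector if that range is zero. A positive rank drops with each block, so the rank is zero after $n_*$ blocks.

Let $\delta$ denote differentiation along $\xi$, transported by the steps. Call $\xi$ *visible* at a state if $\delta x$ is not parallel to $x$. In that case we can change $\delta\varphi=A\,\delta x$ by any small vector without changing $Ax$. Since $\partial y/\partial\varphi=-H/(1+\lambda\cdot\varphi)$ is invertible, an arbitrarily small change of $A$ keeps $\xi$ visible at the next state.

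*Claim 1. Two steps with arbitrarily small ratios, and with directions arbitrarily close to prescribed ones, make $\xi$ visible.*

In each of these steps $Q$ is close to $I$, and the admissible values $\varphi$ form a nonempty open set. A rational function of $\varphi$ that is not identically zero is therefore nonzero at some admissible value. If $\xi$ is not yet visible, normalization gives $\delta x=0$, and hence $\delta\varphi=0$.

Suppose first that $\delta Q\neq0$. By (5), $\xi$ is visible after the step if
$$(\delta Q\,\varphi)\wedge(x-Q\varphi)\ne0 .$$
If this polynomial vanished identically, its linear part would give $\delta Q\,\varphi=l(\varphi)x$ for a linear form $l$. Its quadratic part would then give $l(\varphi)\,x\wedge Q\varphi\equiv0$. Since $Q$ is invertible and $n\ge2$, this forces $l=0$, a contradiction. So one step suffices.

Suppose next that $\delta Q=0$, so that $\delta\lambda\ne0$. We show that one step can produce $\delta Q^+\ne0$. Here $\delta y=\vartheta y$ with $\vartheta=-(\delta\lambda\cdot\varphi)/(1+\lambda\cdot\varphi)$. With $\ell=s/\|s\|^2$ we have $Q^+=(I-y\ell^T)H$, and so
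$$\delta Q^+=y\,p^T,\qquad p=(1-\ell\cdot y)(\delta\lambda+\vartheta\lambda)-H^T(\vartheta\ell+\delta\ell).$$
To see that $p$ is not identically zero, let $s=t\sigma$ with $\|\sigma\|=1$ and $t\downarrow0$. Put $P=Q+x\lambda^T$ and $\nu=P^{-T}\delta\lambda\neq0$. Then $\vartheta=t\,\nu\cdot\sigma+O(t^2)$ and $\delta\ell=\vartheta\,(y-2(\sigma\cdot y)\sigma)/t^2$. Hence
$$tp\to-P^T\big[(\sigma\cdot x)\nu+(\sigma\cdot\nu)x-2(\sigma\cdot x)(\sigma\cdot\nu)\sigma\big].$$
The bracket is the gradient on the sphere of the nonconstant function $(\sigma\cdot x)(\sigma\cdot\nu)$, so it is nonzero for some $\sigma$. This proves Claim 1.

Use the first two vectors of the block for these steps. The resulting normalized state is arbitrarily close to $(u'',I,0)$, where $u''$ is the second vector. By Lemma 2.3, the first chain then leads to the next vector of the block with $Q=I$. We keep $\xi$ visible along the way.

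*Claim 2. A visible vector at a state $(u_0,I,\lambda)$ can be annihilated along the second chain.*

Apply Lemma 2.3 with the target $(u',0,I)$, where $u'$ is the last vector of the block, and use the notation of its proof. Add to the matrix (9) at $u_0$ a fixed matrix $Z$ with $Zu_0=0$ and $\|Z\|\le\varepsilon/2$. By (5),
$$\delta x_1=-\frac{\delta Q_0\,u_0+Z\,\delta u_0}{1+\lambda\cdot u_0}+O(c).$$
Since $\delta u_0\ne0$, we can choose $Z$ so that the leading term is not parallel to $u_1$.

Replace $\xi$ by $c\xi$. The variation of the initial state is now $O(c)$. The variation $\delta y_0$ is bounded, and $\delta u_1$ is bounded away from zero. Choose unit vectors $u_k^\perp\perp u_k$ and prescribe
$$\delta y_k=\delta t_k\,u_{k+1}+u_{k+1}^\perp\quad(1\le k\le r-2),\qquad \delta y_{r-1}=\delta t_{r-1}\,u_r,\qquad\delta y_r=0 .$$
The derivative of $\Psi$ in $(t_1,\dots,t_{r-1})$ is onto, uniformly for small $c$. So there are bounded $\delta t_k$ for which $\delta\Psi=-\delta Q_0/c$, that is, $\delta Q_{r+1}=0$. Also $\delta u_r=0$ and $\delta y_r=0$. By (8), the variations of $H_r$, of $\hat\varphi_r$ and of the final normalized state all vanish.

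It remains to find matrices that produce this variation, which means
$$A_ku_k=\hat\varphi_k,\qquad A_k\,\delta u_k=\delta\hat\varphi_k\qquad(1\le k\le r).$$
For $k=r$, (9) will do. For $1\le k<r$, the vector $\delta u_k$ is orthogonal to $u_k$ and bounded away from zero. By (6), both $\hat\varphi_k-u_k$ and $\delta\hat\varphi_k-\delta u_k$ are $O(c)$. Hence there is a solution $A_k=I+O(c)$. Taking $c$ small proves Claim 2 and the proposition. □

**Lemma 3.2.** *Let $f$ be Lipschitz continuous and positively homogeneous, and let $\|u^\circ\|=1$. Suppose that (2), started at $(u^\circ,I)$, is well defined and satisfies $(x_T,B_T)=(\rho^Tu^\circ,I)$ for some $T\ge1$ and $\rho>0$. Suppose that these $T$ steps contain a segment as in Proposition 3.1, with $f(x)=A_kx$ near each of its evaluation points $x_k$.*

*Then every pair $(x_j,B_j)$ has a neighborhood, conic in $x$, from which the method is well defined and satisfies (3). If $\rho>1$, one can choose these neighborhoods and $\delta_0>0$ so that the method is also well defined, and its iterates tend to infinity, for every map $\tilde f$ with*
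$$\|\tilde f(x)-f(x)\|\le\delta_0\|x\|\quad\text{for all }x. \tag{10}$$

**Proof.** Let $\Pi$ be the $T$-step map on pairs $\pi=(x/\|x\|,B)$ near its fixed point $\pi^\circ=(u^\circ,I)$. It is a composition of locally Lipschitz maps, one of which is smooth with derivative zero at the relevant point. Therefore
$$\|\Pi(\pi)-\pi^\circ\|\le\Gamma_1\|\pi-\pi^\circ\|^2$$
near $\pi^\circ$. The factor by which $\|x\|$ changes in $T$ steps is a positive Lipschitz function of $\pi$, equal to $\rho^T$ at $\pi^\circ$. Its deviations from $\rho^T$ along an orbit are uniformly summable, and (3) follows.

Under (10), each normalized value changes by at most $\delta_0$. So the result of $T$ steps and the growth factor change by $O(\delta_0)$. For small $\delta_0$, a small ball around $\pi^\circ$ is still mapped into itself, with growth factors bounded below by a number greater than $1$. The other pairs $(x_j,B_j)$ are covered by continuity over at most $T$ steps. □

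**Theorem 3.3.** *For every $n\ge2$ there is $N$ with the following property. For every $\eta\in(0,1)$ there are $f\in\mathcal P(n,N,\eta)$, $\rho\in(0,1)$, an open cone $K$ and a neighborhood $\mathcal U$ of $I$ such that, for all $(x_0,B_0)\in K\times\mathcal U$, the method (2) is well defined and*
$$\|B_k-I\|\le\eta,\qquad\|f(x_{k+1})\|\le\eta\|f(x_k)\|\quad(k\ge0),\qquad\lim_{k\to\infty}\|x_k\|^{1/k}=\rho .$$

**Proof.** By Lemma 2.2, fix a unit vector $u^\circ$, $n_*$ blocks and one further chain, with all vectors pairwise nonparallel. Apply Proposition 3.1 at $(u^\circ,I,0)$, and let $x_1$ be the first new point. By Lemma 2.3, the further chain leads from the end of this segment to the target $(u^\circ,x_1,I)$. This closes an $\varepsilon$-small cycle.

Lemma 2.1, applied to each listed vector against the others, realizes all the matrices $A_k$ by one map in $\mathcal P(n,N,\Gamma_0\varepsilon)$. Here $N$ and $\Gamma_0$ do not depend on $\varepsilon$. Take $\varepsilon$ small and apply Lemma 3.2. Its proof shows that nearby normalized orbits stay uniformly close to the cycle, which gives the two inequalities. □

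**Remark 3.4.** Any line search or safeguard against singularity that leaves such steps and matrices unchanged produces the same iterates. It therefore cannot guarantee r-superlinear convergence on this class.

## 4. Divergence of the Broyden update method

Let $n\ge3$ and fix orthonormal vectors $z,e,w$. For $M>0$ and $\|v\|\le1/2$, put
$$C(M,v)=I+Mze^T+vw^T .$$
This matrix is invertible, with determinant $1+v\cdot w$. We first show that two almost equal linear pieces can increase $M$ by any amount. A third, very thin modification ends the process at the right moment.

**Lemma 4.1.** *Let $0<M_0<M$, $\|v\|\le1/2$ and $0<\mu<1$. Let $\hat u$ be the direction of $-(z+\mu w)$, and put $D=3\gamma zz^T+2\gamma ee^T+vw^T$. For all sufficiently small $\gamma>0$, and then all sufficiently small $\tau>0$, there are a ridge sum $g$, with six terms and weight at most $64\mu M$, and a finite sequence of Broyden steps starting from*
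$$x=z-\tau e,\qquad B=C(M_0,v)+2\gamma ee^T,$$
*whose values are $x+g(x)$ where $z\cdot x>0$ and $x+Dx+g(x)$ where $z\cdot x<0$. As $\tau\to0$ and then $\gamma\to0$:*

(i) *the directions of the evaluation points tend uniformly to $\{z,-z\}$, and the first ratio tends to $0$;*

(ii) *the final normalized state tends to $(\hat u,C(M,v)^{-1},0)$.*

*Moreover, if a given vector is not orthogonal to both $z$ and $e$, then $g$ vanishes near it for all small $\tau$.*

**Proof.** At first take $g=0$. The iterates stay in the plane spanned by $z$ and $e$, and the matrices do not change on its orthogonal complement. We use the coordinates of this plane, and call the second coordinate of a vector divided by the first its *slope*. The two pieces are $I$ and $A=\operatorname{diag}(1+3\gamma,1+2\gamma)$.

Consider a pair of the form
$$x=(1,\beta),\qquad B=I+\begin{pmatrix}m\\ \nu\end{pmatrix}(-\alpha,\ 1). \tag{11}$$
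The next point is $\theta\hat x$, where
$$\hat x=-(1,\nu/m),\qquad\theta=\frac{m(\alpha-\beta)}{1+\nu-m\alpha}.$$
If $\theta>0$, the next matrix is $B'=B+\theta A\hat x\,s^T/\|s\|^2$ with $s=\theta\hat x-x$. After rescaling by $1/\theta$, the following two points are
$$x''=\hat x-(B')^{-1}A\hat x,\qquad x'''=x''-(B'')^{-1}x'',$$
with matrices $B''$ and $B'''$ given by (2), provided that $x''$ and $x'''$ have positive first coordinates. In that case $B'''$ fixes $x'''-x''$. So, after scaling, $(x''',B''')$ is again of the form (11), with $\alpha^+$ the slope of $x'''-x''$ and $\beta^+$ the slope of $x'''$.

These formulas make sense also for $\theta=0$. Put $\omega=\nu-2\gamma$, and let $\alpha=\beta=\omega=0$. With
$$p=2\gamma/m,\qquad S=(1+\gamma)^2+p^2,\qquad\gamma'=\gamma(1+\gamma)/S,$$
we find $B'=B$ and
$$x''=(\gamma,0),\qquad B''=\begin{pmatrix}1+\gamma'&m+\gamma p/S\\0&1+2\gamma\end{pmatrix},\qquad x'''=\Big(\frac{\gamma\gamma'}{1+\gamma'},0\Big).$$
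Thus the three-step map is smooth near the half-line $\alpha=\beta=\omega=0$, $m>0$. It preserves this half-line and acts on it by
$$m^+=m+\frac{2\gamma^2}{mS}. \tag{12}$$
Starting from $M_0$, let $J$ be the first number of iterations of (12) after which $m\ge M$. Then $m_J=M+O(\gamma^2)$. Here and below, constants may depend on $M_0$ and $M$.

We now perturb this degenerate orbit so that every $\theta$ becomes positive. The following identities hold to first order in $(\alpha,\beta,\omega)$. The second row of $B'$ is $(-2\gamma\beta,\ 1+2\gamma+\omega)$. The second row of the equation $B'x''=(B'-A)\hat x$ gives the slope of $x''$:
$$\sigma=\frac{2\big((1+\gamma)\beta-\omega/m\big)}{1+2\gamma}.$$
The second row of $B''$ is $(-2\gamma\beta+\gamma'\sigma,\ 1+2\gamma+\omega+\gamma p\sigma/S)$. From $B''(x'''-x'')=-x''$ and the last update we obtain
$$\alpha^+=\frac{\sigma+2\gamma\beta}{1+2\gamma},\qquad\beta^+=\sigma+\frac{2\gamma(\sigma-\beta)}{(1+2\gamma)\gamma'},\qquad\omega^+=\omega+\frac{\gamma p}{S}\,\sigma .$$
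In this linear recursion, for small $\gamma$, the bound $|\omega|\le\gamma|\beta|$ implies
$$\sigma=(2+O(\gamma))\beta,\quad\alpha^+=(2+O(\gamma))\beta,\quad\beta^+=(4+O(\gamma))\beta,\quad|\omega^+|\le\gamma|\beta^+| . \tag{13}$$

Our initial data are $\alpha=\omega=0$ and $\beta=-\tau$. For fixed $\gamma$, the number $J$ is fixed, so the true values of $\alpha,\beta,\omega,\sigma$ differ from the linearized ones by $O(\tau^2)$. For small $\tau$, (13) therefore gives $\beta_j<0$ and $\theta_j>0$ for $0\le j\le J$. Hence the formulas describe actual Broyden steps. It also gives $\theta_J\le M|\beta_J|$, and shows that all earlier points with $z\cdot x>0$ have slopes of modulus less than $\frac34|\beta_J|$. The points with $z\cdot x<0$ have positive slopes of order $\gamma$. This proves (i).

Drop the index $J$, and let $(x,Q,\lambda)$ be the state at the last point $x=z+\beta e$. As $\tau\to0$, the vector $\lambda$ converges, $1+\lambda\cdot x\to1/(1+\gamma')$, and $Q^{-1}\to C(m_J,v)+2\gamma ee^T$. Replace the value $x$ at this point by $x+h$, where
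$$h=\mu\theta(1+\lambda\cdot x)Q^{-1}w .$$
For small $\tau$ we have $\|h\|\le2\mu\theta$. By (5), the next point is $\theta(1+O(\tau))(\hat x-\mu w)$. Since $\theta\to0$, (ii) follows.

Finally, put
$$\chi(x)=|(e-\tfrac34\beta z)\cdot x|+|(e-\tfrac54\beta z)\cdot x|-2|(e-\beta z)\cdot x|,\qquad g=\frac{2\chi}{|\beta|}\,h .$$
The function $\chi$ vanishes unless $e\cdot x$ lies strictly between $\frac34\beta\,z\cdot x$ and $\frac54\beta\,z\cdot x$. So $g$ equals $h$ at the last evaluation point, vanishes at the earlier ones, and has the final property in the statement. Its weight is at most $32\|h\|/|\beta|\le64\mu M$. □

The next lemma turns a large matrix into an arbitrarily large amplification and returns the matrix to $I$.

**Lemma 4.2.** *For every $\varepsilon\in(0,1/2)$ there are $M>1$, a vector $v$ with $\|v\|\le\varepsilon$, and points $x_{-1},\dots,x_4$ and matrices $B_{-1},\dots,B_3$ depending continuously on small $\kappa,t\ge0$, such that:*

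(i) *for $\kappa,t>0$ they are Broyden iterates with $B_3=I$, and their values satisfy*
$$\|\varphi_{-1}-x_{-1}\|\le\varepsilon\|x_{-1}\|,\qquad\varphi_0=x_0,\qquad\varphi_k=x_k-x_4\quad(k=1,2,3);$$

(ii) *$x_{-1}=tq'$, $x_0=tq$ and $x_4=\kappa e'$, with fixed nonzero $q',q$ and a fixed unit vector $e'$; the directions of $q'$ and $e'$ are within $\varepsilon$ of those of $7z+w$ and $e$;*

(iii) *for $\kappa=t=0$ one has $B_{-1}=C(M,v)$, and the vectors $z,q,x_1,x_2,x_3$ are pairwise nonparallel, with directions within $\varepsilon$ of $z$.*

**Proof.** We work in $\mathbb R^3$ with its standard basis $e_1,e_2,e_3$, and extend all matrices by the identity. The method is invariant under orthogonal changes of coordinates, so we may construct the frame $z,e,w$ as well. For large $L$, put
$$a=(L^2,L,1),\qquad b=(L^{-2},L^{-1},1),\qquad E=-\begin{pmatrix}1&L&L^2\\0&1&L\\0&0&1\end{pmatrix}=-ab^T+R .$$
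Here $R$ is the strictly lower triangular part of $ab^T$, so $\|R\|=O(L^{-1})$. Also $a\cdot b=3$. Choose a unit vector $d\perp b$ with $d\to-(e_1+e_2)/\sqrt2$ as $L\to\infty$, and define
$$p=b-\frac{3d}{d\cdot a}+\frac{3a}{(d\cdot a)^2},\qquad z=-\frac{Ep}{\|Ep\|},\qquad q=\frac{Ez}{d\cdot z},\qquad C=I+E-qd^T .$$
Then $p\perp d$ and $p=b+O(L^{-2})$. From $-Ep=(b\cdot p)a-Rp$ we get $z=a/\|a\|+O(L^{-3})$. Up to factors $1+o(1)$ in each coordinate,
$$z\sim(1,L^{-1},L^{-2}),\qquad q\sim\sqrt2\,(3,2L^{-1},L^{-2}). \tag{14}$$
The vector $Rp$ is nonzero and has first coordinate zero, so $z$ is not parallel to $a$.

By construction, $(C-I)z=0$ and $(C-I)p=-\|Ep\|z$. Let $e$ be the direction of $(p\cdot z)z-p$, and let $w$ be the unit normal to $z$ and $p$ that is close to $e_2$. Then $e\to-e_3$, and $(C-I)e=Mz$ with $M\sim L^2$. Put $v=(C-I)w$. Since $(b\cdot z)/(d\cdot z)=3/(d\cdot a)+O(L^{-3})$,
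$$v=E\Big(w-\frac{d\cdot w}{d\cdot z}z\Big)=-a\Big[\Big(p-\frac{3a}{(d\cdot a)^2}\Big)\cdot w+O(L^{-3})\Big]+O(L^{-1}).$$
Here $p\cdot w=0$ and $a\cdot w=O(L^{-1})$. Hence $v=O(L^{-1})$ and $C=C(M,v)$.

Now put $x_0=tq$, $x_{-1}=t(q-d)$ and $x_4=-\kappa e_3$, and define $x_1,x_2,x_3$ by the steps
$$s_0=(L^2,\kappa L,-\kappa),\qquad s_1=Le_2,\qquad s_2=e_3 .$$
Let $s_3=x_4-x_3$ and $B_3=I$, and define $B_2,B_1,B_0$ by (4). The three factors have determinants $-t\,q\cdot e_3$, $1$ and $1+\kappa L^2/\|s_0\|^2$. So these matrices are invertible for $t>0$.

The values $\varphi_k=-B_ks_k$ satisfy $\varphi_3=x_3+\kappa e_3$ and $\varphi_{k+1}-\varphi_k=B_{k+1}s_k$. Direct calculation gives
$$B_3s_2=s_2,\qquad B_2s_1=s_1,\qquad B_1s_0=s_0+\kappa e_3 .$$
This yields the stated values at $x_0,\dots,x_3$.

Put $B_{-1}=B_0-qd^T$. Its update with the step $s_{-1}=td$ and the value $\varphi_0=tq$ is $B_0$. For $\kappa=t=0$ we have $B_0s_0=0$, $B_0s_1=-s_0$ and $B_0s_2=-s_0-s_1$. So $B_0=I+E$ and $B_{-1}=C$ there, and $B_{-1}$ is invertible for small $\kappa,t$. Moreover,
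$$\varphi_{-1}=-tB_{-1}d=x_{-1}-t(B_0-I)d,\qquad Ed=Rd=O(L^{-1}).$$
Finally, $q'=q-d\to(7e_1+e_2)/\sqrt2$ and $e'=-e_3$. For $\kappa=t=0$ the points $x_1,x_2,x_3$ are $(L^2,0,0)$, $(L^2,L,0)$ and $a$. Together with (14), this gives all assertions when $L$ is large. □

**Theorem 4.3.** *For every $n\ge3$ there is $N$ with the following property. For all $\eta\in(0,1)$ and $\rho>0$ there are $f\in\mathcal P(n,N,\eta)$, an open cone $K$ and a neighborhood $\mathcal U$ of $I$ such that:*

(i) *for all $(x_0,B_0)\in K\times\mathcal U$, Broyden's method (2) is well defined and satisfies (3);*

(ii) *if $\rho>1$, there is $\delta_0>0$ such that, for every $\tilde f$ satisfying (10) and all $(x_0,B_0)\in K\times\mathcal U$, Broyden's method for $\tilde f$ is well defined and $\|x_k\|\to\infty$;*

(iii) *$f(x)=x$ on some open cone, so that $I$ belongs to the B-subdifferential of $f$ at $0$.*

**Proof.** We join the steps of Lemma 4.1, Lemma 4.2 and Proposition 3.1 into a cycle by four applications of Lemma 2.3. The parameters are chosen in the order given below, and the amplification parameter $t$ comes last.

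*Step 1: reference directions.* Fix a finite set $\mathcal L$ of pairwise nonparallel unit vectors, none orthogonal to both $z$ and $e$. It consists of $z$, $e$, the direction of $7z+w$, two vectors $u^\circ,u^*$, three chains, $n_*$ blocks, and $r$ further vectors orthogonal to $e$.

Apply Lemma 2.1 to each member against the others. We obtain open cones $K_u\ni u$ and constants $N_0,\Gamma_0$ depending only on $n$, with the following property. If $\|D\|\le3\varepsilon$ and $\|A_u-I\|\le3\varepsilon$ for $u\ne z$, then some $f_0\in\mathcal P(n,N_0,\Gamma_0\varepsilon)$ satisfies
$$f_0=I\ \text{on }K_z,\qquad f_0=I+D\ \text{on }-K_z,\qquad f_0=A_u\ \text{on a chosen one of }\pm K_u. \tag{15}$$
Indeed, start from $I+D/2$, noting that a linear map is a ridge sum with $2n$ terms. Subtract the even ridge sum that equals $Dx/2$ near $z$, and then correct the result near the other vectors.

We take the cones $\pm K_u$ disjoint and free of vectors orthogonal to both $z$ and $e$. Fix $\varepsilon<1/2$ so that $\Gamma_0\varepsilon\le\eta/3$ and all unit vectors within $\varepsilon$ of $u$ lie in $K_u$.

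*Step 2: the first connection.* Apply Lemma 2.3 with the first chain, the state $(u^\circ,I,0)$ and the target $(z,0,I)$, and fix its parameter $c$. The point $x^\circ$ that follows $u^\circ$ is then fixed. Choose $M_0<1$ small, and apply Lemma 4.2 with a tolerance at most $\varepsilon$, so that $(z,0,C(M_0,v)^{-1})$ lies in the interior of the set of admissible targets. This fixes $C=C(M,v)$, the vectors $q,q',e'$, and the positions $\bar x_1,\bar x_2,\bar x_3$ of $x_1,x_2,x_3$ at $\kappa=t=0$.

*Step 3: corrections near $\pm z$.* Choose $\mu$ so that $64\mu M\le\eta/3$, $\hat u\in-K_z$, and $\hat u$ is parallel to none of $q,\bar x_1,\bar x_2,\bar x_3$. By Lemma 2.2, choose a fourth chain in the cones $\pm K_u$ of the last $r$ members of $\mathcal L$, with $M|e\cdot u_k|\le\varepsilon$. Its vectors satisfy $\|Cu_k-u_k\|\le2\varepsilon$.

Let $\mathcal L'$ consist of $\mathcal L$, this chain, and $q,q',e',\hat u,\bar x_1,\bar x_2,\bar x_3$. Each of the last four vectors is parallel to no other member of $\mathcal L'$. By Lemma 2.1 there is $\varepsilon'>0$ such that we can change the value at one point $x$ near each of these four directions by any vector of norm at most $\varepsilon'\|x\|$. This costs $12n$ terms of total weight at most $\eta/3$. Each correction vanishes on fixed cones around the other members of $\mathcal L'$ and their negatives. All later choices keep the evaluation points in these cones.

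*Step 4: growth and jump.* Apply Lemma 2.3 with the fourth chain, the tolerance $\min\{\varepsilon,\varepsilon'/2\}$, the state $(\hat u,C^{-1},0)$ and the target
$$\big(q'/\|q'\|,\ q/\|q'\|,\ C^{-1}\big).$$
Apply it also with the second chain, the state $(e',I,0)$ and the target $(u^*,0,I)$. Fix the parameters $c$ of both connections.

Now fix $\kappa>0$ so small that the following hold for all small $t\ge0$:

- the target $(q'/\|q'\|,q/\|q'\|,B_{-1}^{-1})$ is admissible for the first of these connections;
- the normalized state at $x_4$ is admissible for the second;
- $\kappa\le\varepsilon'\|x_k\|$ for $k=1,2,3$.

The second requirement can be met because $B_3=I$, so that this state is $(e',I-\kappa e'\lambda^T,\kappa\lambda)$ with $\lambda=s_3/\|s_3\|^2$ bounded.

Next fix $\gamma\le\varepsilon/3$ and then $\tau$ in Lemma 4.1, small enough for the following. The first step of that lemma defines an admissible target in Step 2. Its final state is admissible for the connection along the fourth chain. The function $g$ vanishes near all members of $\mathcal L'$, and near the points $x_1,x_2,x_3$ for the chosen $\kappa$ and $t=0$. Finally, the unit vector $x$ of the final state satisfies $\|Cx-(I+D)x\|\le\varepsilon'/2$. This is possible since $e\cdot\hat u=0$. The point $x$ has positive slope, so $g(x)=0$.

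There is now $t_0>0$ such that, for $0<t\le t_0$, these pieces join into a sequence of steps from $(u^\circ,I,0)$ to a state with direction $u^*$ and $Q=I$. By the last assertion of Lemma 2.3, this normalized state does not depend on $t$.

*Step 5: closing the cycle.* Continue with an $\varepsilon$-small segment from Proposition 3.1, whose directions are so close to the block vectors that $g$ and the corrections of Step 3 vanish near them. Then use the third chain to reach the target $(u^\circ,x^\circ,I)$. We obtain $(x_T,B_T)=(\Lambda(t)u^\circ,I)$, where $T$ does not depend on $t$ or on the parameter $c$ of this last connection.

The function $\Lambda$ is positive and continuous on $(0,t_0]$. The steps of Lemma 4.2 contribute the factor $\kappa/(t\|q'\|)$, while all other ratios have positive limits as $t\downarrow0$. Hence $\Lambda(t)\to\infty$. Choose the last parameter $c$ so small that $\Lambda(t_0)<\rho^T$, and then choose $t$ with $\Lambda(t)=\rho^T$.

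*Step 6: the map.* Apart from $\pm K_z$, each pair of cones $\pm K_u$ contains exactly one evaluation point per period. Take for $A_u$ the matrix of Proposition 3.1 on its segment, and the matrix (9) elsewhere. All these matrices are within $3\varepsilon$ of $I$, and $\|D\|\le3\varepsilon$. Let $f$ be the sum of $f_0$ from (15), the function $g$, and the four corrections of Step 3.

In $\pm K_z$, the map $f_0+g$ already takes the values required by Lemma 4.1 and the value $\varphi_0=x_0$ of Lemma 4.2. The corrections supply the values at $x_1,x_2,x_3$ and at the point near $\hat u$. Thus $f\in\mathcal P(n,N_0+12n+6,\eta)$ takes all the prescribed values, and it equals $A_kx$ near the evaluation points of the segment. Lemma 3.2 gives (i) and (ii). Since $f(x)=x$ near $z$, (iii) holds as well. □

For a positively homogeneous map, the choice $B_0=f'(x_0)$ gives $x_1=0$. A small analytic term removes this accident.

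**Corollary 4.4.** *For all $n\ge3$ and $\eta\in(0,1)$ there is a piecewise analytic map $\tilde f\colon\mathbb R^n\to\mathbb R^n$, with $\tilde f(0)=0$ and $\tilde f-I$ Lipschitz with constant $\eta$, that has the following property. For all sufficiently small $x_0$ in an open cone, $\tilde f$ is differentiable at $x_0$, and (2) with $B_0=\tilde f'(x_0)$ is well defined and tends to infinity.*

**Proof.** Take $f$ from Theorem 4.3 with $\eta/2$ and $\rho=2$, and a unit vector $u\in K$. Put
$$\tilde f(x)=f(x)+\delta\big(\sqrt{1+\|x\|^2}-1\big)u,\qquad\delta=\min\{\delta_0,\eta/2\}.$$
Let $x_0$ lie in the cone of (iii). Then $B_0=I+O(\|x_0\|)$, the vector $u$ is an eigenvector of $B_0$, and
$$x_1=\delta\big(1-(1+\|x_0\|^2)^{-1/2}\big)B_0^{-1}u .$$
So $x_1$ is a positive multiple of $u$ of size $O(\|x_0\|^2)$, and $B_1=I+O(\|x_0\|)$. Apply (ii) to the pair $(x_1,B_1)$. □

The linear complementarity problem $0\le x\perp Ax\ge0$ is equivalent to Robinson's normal map equation [17]
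$$Ay_++y-y_+=0,\qquad x=y_+, \tag{16}$$
where the positive part is taken componentwise.

**Corollary 4.5.** *There is an integer $N'$ such that, for every $\eta>0$, some $N'\times N'$ matrix $A$ with $\|A-I\|\le\eta$ has the following property. Broyden's method for (16) with $B_0=I$ is well defined and tends to infinity for all starting points in an open cone of $\mathbb R^{N'}$.*

**Proof.** Take $f(x)=x+\sum_{i=1}^Nb_i(c_i\cdot x)_+$ from Theorem 4.3, with $n=3$, $\rho=2$, $\|c_i\|=1$ and weight at most $\eta/\sqrt N$. Complete each $c_i$ to an orthonormal basis. Let $U$ be the $3N\times3$ matrix whose rows are all these vectors divided by $\sqrt N$, so that $U^TU=I$. Let $V$ have the column $\sqrt N\,b_i$ in the position of $c_i$ and zero columns elsewhere. Then $A=I+UV$ satisfies $\|A-I\|\le\eta$, and the normal map $G(y)=y+UVy_+$ satisfies $G(Ux)=Uf(x)$.

Let $X$ be the range of $U$. For any $y_0$, the point $y_1=-UV(y_0)_+$ lies in $X$. By induction, $y_k\in X$ for $k\ge1$, and $B_k-I$ has range in $X$. (Reductions of this kind are studied in [13].) So $B_k$ is invertible exactly when its restriction to $X$ is, and $(U^Ty_k,U^TB_kU)_{k\ge1}$ are Broyden iterates of $f$. The first of these pairs depends continuously on $y_0$. For $y_0=Uu^\circ$ it is the pair $(x_1,B_1)$ of the cycle. Lemma 3.2 and homogeneity finish the proof. □

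**Remark 4.6.** Divergence necessarily follows a long period of apparent convergence. If $f(0)=0$ and $f-I$ is Lipschitz with constant $\eta$, the least-change property gives, in the Frobenius norm,
$$\|B_{k+1}-I\|_F^2\le\|B_k-I\|_F^2+\eta^2 .$$
For $B_0=I$, $\eta\le1/8$ and $k\le1/(16\eta^2)$, it follows that $\|B_k-I\|\le1/4$ and $\|x_{k+1}\|\le\|x_k\|/2$. Restarting from $I$ within this many steps therefore restores linear convergence. For the same reason, a computation with a fixed stopping tolerance may stop before the divergence appears.

## 5. Concluding remarks

In dimension three and higher, no smallness condition on the jumps of the derivative guarantees local convergence of the classical Broyden method. This remains so if the number of pieces is bounded by a suitable constant, if the initial Jacobian is exact (Corollary 4.4), or if a null set of initial data is excluded. Some additional assumption or some modification of the method, such as those in [1, 10, 18], is therefore necessary even for convergence.

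The results are qualitative. The open sets obtained are very small, and we have not tried to minimize $N$. The divergence theorem concerns full steps, while for safeguarded methods we prove only the loss of superlinear convergence described in Remark 3.4. In dimension one, the secant slopes lie in $[1-\eta,1+\eta]$, and the method converges for $\eta<1/3$. We do not know whether divergence with arbitrarily small $\eta$ is possible in dimension two.
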